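\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Remark}[Lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\title{Optimal Birth Control of a Diffusive Size-Structured Population Model with Infertile Newborns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: We study a linear size-structured population model with diffusion and bounded nonnegative data, in which the fertility rate is the control. The objective is the total population plus a control cost. We prove that if the maximal fertility vanishes at size zero, then an optimal control exists for every bounded lower semicontinuous control cost. No smallness or convexity is required. This condition is also necessary when the maximal fertility is continuous, small individuals may be sterilized, and the female ratio and the inflow of newborns are bounded away from zero. For the concave quadratic cost of Kumar and Abbas, all optimal controls are bang-bang, and there is exactly one when the cost weight lies outside an explicit interval. Examples show that uniqueness can fail on the whole interval, and that the smallness condition proposed earlier implies neither existence nor uniqueness.

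\section{Introduction}

Fertility control is one of the ways to manage a pest or an invasive species. Its effect depends on which individuals are treated, and on when and where they are treated. It is therefore natural to use a model structured by size and position, and to let the control depend on all the variables. The theory of such models is presented by Webb \cite{Webb}. Kato \cite{Kato} constructed mild solutions for linear size-structured models with diffusion.

The existence of an optimal control is delicate, because the equation does not smooth across characteristics and the states do not form a compact set. A common remedy combines Ekeland's variational principle with a contraction argument, at the price of a smallness condition; see Barbu and Iannelli \cite{BI} and Ani\c{t}a \cite{Anita}. Birth control of size-structured populations without diffusion was studied by He and Liu \cite{HL} and by Liu and Liu \cite{LL}. The work closest to ours is that of Kumar and Abbas \cite{KA}, who minimize $\int(p-\frac{\rho}{2}\beta^2)$ for the model with diffusion. Here $p$ is the density and $\beta$ the fertility. Their main result \cite[Theorem 5.4]{KA} asserts that a unique optimal control exists if
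\begin{equation}\label{small}
M_1M_4+M_2M_3<c\rho ,
\end{equation}
where $M_1,\dots,M_4$ are Lipschitz constants and bounds for the state and the adjoint state, and $c$ normalizes the adjoint.

More recent existence results for related bilinear problems rely on extra compactness. Azmi and Schlosser \cite{AS} use additional regularity of the control. Yu, Wang and Liang \cite{YWL} use a conditional compactness theorem, for a control acting in the interior equation. A bound on the variation of the control is imposed by Wang \cite{Wang} for size-structured harvesting, and by Miller and Su \cite{MS} for the control of an interaction kernel.

We show that existence in the birth control problem is governed by the fertility of newborns. For bounded nonnegative data, our results are as follows.
\begin{itemize}
\item If the maximal fertility vanishes at size zero, in the averaged sense (N) below, then an optimal control exists for every bounded lower semicontinuous control cost (Theorem \ref{main}). In particular, the problem of \cite{KA} is then solvable for every $\rho>0$. Any juvenile stage, however short, implies (N).
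\item The condition is also necessary for existence for all such costs, provided that the maximal fertility is continuous, the minimal fertility is zero for small sizes, and the female ratio and the inflow of newborns are bounded away from zero (Corollary \ref{iff}).
\item For the functional of \cite{KA}, with or without (N), optimal controls are bang-bang, and there is exactly one for $\rho$ outside an explicit interval $[\rho_*,\rho^*]$ (Theorem \ref{quad}). Uniqueness can fail at every point of this interval. Moreover, \eqref{small} implies neither existence nor uniqueness, so the theorem of \cite{KA} needs to be corrected (Theorem \ref{examples} and Remark \ref{correct}).
\end{itemize}

The existence proof does not show that the functional is weakly lower semicontinuous. It shows that rapidly oscillating changes of time turn a minimizing sequence into other minimizing sequences, and uses this freedom to select a good one. Variations by a change of time go back to Dubovitskii and Milyutin \cite{DM}. Here they act by reweighting cohorts, much as Motzkin and Straus \cite{MoS} shift weight between nonadjacent vertices of a graph. Oscillating perturbations were used in population models by Mazari, Nadin and Privat \cite{MNP} to prove a bang-bang property. Our passage from convex to nonconvex costs is an argument of Lyapunov type, in the tradition of Neustadt \cite{Neu}.

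Section 2 describes the model and rewrites it along cohorts. Section 3 contains auxiliary results. Section 4 gives estimates for mild solutions and describes the effect of a change of time. The control problem is treated in Section 5.

\section{Model Formulation}

Let $\Omega\subset\R^N$ be a bounded connected open set with smooth boundary. Put $\Omega_T=(0,T)\times\Omega$ and $\Omega_{Ts}=(0,s_f)\times\Omega_T$. As in \cite{KA}, the density $p(s,t,x)$ of individuals of size $s$ satisfies
\begin{equation}\label{model}
\begin{cases}
\partial_tp+\partial_s(\gamma(s,t)p)=k\Delta p-\mu p+f &\text{in }\Omega_{Ts},\\
\gamma(0,t)p(0,t,x)=C(t,x)+\int_0^{s_f}r\beta p\,ds &\text{in }\Omega_T,\\
\partial_\nu p=0\ \text{ for }x\in\partial\Omega,\qquad p(s,0,x)=p_0(s,x).
\end{cases}
\end{equation}
Here $k>0$ is constant, $\gamma$ is the growth rate and $C$ is the inflow of newborns. The mortality $\mu$, the inflow $f$, the female ratio $r$ and the fertility $\beta$ depend on $\omega=(s,t,x)$. The set of controls is
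\[
\U=\{\beta\in L^\infty(\Omega_{Ts}) : \phi_l\le\beta\le\phi_m\ \text{a.e.}\}.
\]
Writing $p^\beta$ for the solution of \eqref{model}, we minimize over $\U$ the functional
\[
J_g(\beta)=P(\beta)+\int_{\Omega_{Ts}}g(\omega,\beta(\omega))\,d\omega,\qquad P(\beta)=\int_{\Omega_{Ts}}p^\beta\,d\omega .
\]
The choice $g(\omega,v)=-\frac\rho2v^2$ with $\rho>0$ gives the functional of \cite{KA}, which we denote by $J_\rho$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $\gamma\in C^1([0,s_f]\times[0,T])$, and $\gamma(s,t)>0$ for $0\le s<s_f$.
\item[(A2)] $\mu,f,C,p_0,r,\phi_l,\phi_m$ are bounded, measurable and nonnegative, with $0<r<1$ and $\phi_l\le\phi_m$.
\item[(A3)] $g(\omega,v)$ is Lebesgue$\otimes$Borel measurable, lower semicontinuous in $v$, and bounded on the set $\{\phi_l(\omega)\le v\le\phi_m(\omega)\}$.
\end{itemize}
The paper \cite{KA} also allows $\gamma(0,\cdot)=0$, but then its state does not depend on $\beta$. Boundedness of $f,C,p_0$ is used only to make the solution for $\beta=0$ bounded, which \eqref{small} presupposes.

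The next condition says that newborns are infertile. It is assumed only where stated.
\begin{itemize}
\item[(N)] $\displaystyle\liminf_{\delta\to0^+}\frac1\delta\int_0^\delta\int_{\Omega_T}\phi_m(s,t,x)\,dx\,dt\,ds=0$.
\end{itemize}
If $\phi_m$ is continuous on $\overline{\Omega}_{Ts}$, then (N) means that $\phi_m(0,\cdot,\cdot)\equiv0$.

\subsection{Formulation Along Cohorts}

Let $s(t,\tau)$ solve $\partial_ts=\gamma(s,t)$, with $s(\tau,\tau)=0$ if $0\le\tau<T$, and with $s(0,\tau)=-\tau$ if $-s_f<\tau<0$. Let $D$ be the set of $(t,\tau)$ with $\max(\tau,0)<t<T$ for which this characteristic has not reached $s_f$ by time $t$. For fixed $t$, the map $\tau\mapsto s(t,\tau)$ is a change of variables onto $(0,s_f)$. Its Jacobian $j=|\partial_\tau s|$ equals $\gamma(0,\tau)\exp\int_\tau^t\partial_s\gamma$ for $\tau>0$ and $\exp\int_0^t\partial_s\gamma$ for $\tau<0$, the integrals being taken along the characteristic. Thus $j$ lies between two positive constants on $D$.

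We regard every function of $(s,t,x)$ also as a function of $(t,x,\tau)\in\R\times\Omega\times\R$, equal to zero when $(t,\tau)\notin D$. Functions on $\Omega_T$ are also extended by zero. Integrals in the new variables are taken with respect to Lebesgue measure, so that $d\omega=j\,dt\,dx\,d\tau$.

For fixed $\tau$, the function $Q=jp$ satisfies $\partial_tQ=k\Delta Q-\mu Q+jf$. For $(t,\tau)\in D$ with $\tau>0$, let $E(t,x,\tau,y)$ be the kernel of the solution operator of the homogeneous Neumann problem from time $\tau$ to time $t$. Put $E=0$ otherwise, and write
\[
(Eb)(t,x,\tau)=\int_\Omega E(t,x,\tau,y)b(\tau,y)\,dy,\qquad \ell(\tau,y)=\int_{\Omega_T}E(t,x,\tau,y)\,dx\,dt .
\]
Let $p^0$ be the solution for $\beta=0$ and let $q=jp^0$. The function $q$ is bounded, and $q\ge EC\ge0$. Mild solutions \cite{Kato,KA} are defined by variation of constants along characteristics. In terms of the births $b^\beta=\int_0^{s_f}r\beta p^\beta ds$, this definition reads
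\begin{equation}\label{renewal}
Q^\beta:=jp^\beta=q+Eb^\beta,\qquad b^\beta(t,x)=\int_\R r\beta\,(q+Eb^\beta)\,d\tau .
\end{equation}
In particular, $P(\beta)=P(0)+\int_{\Omega_T}\ell\,b^\beta$.

\section{Preliminaries}

The symbol $\wto$ denotes weak-$*$ convergence in $L^\infty$, and $\tilde C$ is a generic constant.

We use the classical properties of the Neumann heat kernel $\Gamma_t(x,y)$ of $k\Delta$ (see \cite{Ito}). It is symmetric, continuous and positive on $(0,\infty)\times\overline\Omega\times\overline\Omega$. It has integral one in $y$, and it defines a strongly continuous semigroup on $C(\overline\Omega)$. The kernel $E$ is given by the perturbation series in $\mu$, so it is jointly measurable. By comparison,
\begin{equation}\label{heat}
e^{-T\|\mu\|_\infty}\Gamma_{t-\tau}(x,y)\le E(t,x,\tau,y)\le\Gamma_{t-\tau}(x,y)\qquad\text{for }(t,\tau)\in D,\ \tau>0 .
\end{equation}
We also use measurable selection \cite[Corollary 14.34 and Theorem 14.37]{RW}: for an integrand satisfying (A3), the minimum over $v\in[\phi_l(\omega),\phi_m(\omega)]$ is measurable in $\omega$ and is attained by a measurable function.

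\begin{Lemma}\label{comp}
Let $w_n:\R\to[\frac12,\frac32]$ be measurable and equal to $1$ outside $(0,T)$, and let $w_n\wto1$. Put $\theta_n(t)=\int_0^tw_n$. For a function $F$ of time variables in $\R$ and space variables in $\Omega$, let $F^{(n)}$ be obtained by applying $\theta_n$ to each time variable. If $F\in L^1$, then $F^{(n)}\to F$ in $L^1$.
\end{Lemma}

\begin{proof}
The maps $\theta_n$ are uniformly bi-Lipschitz and converge uniformly to the identity. Hence the operators $F\mapsto F^{(n)}$ are uniformly bounded on $L^1$, and the assertion holds for continuous $F$ with compact support. Such functions are dense.
\end{proof}

Put $\mathcal T_i=\{0<t_1<\dots<t_i<T\}$ and $h^{\otimes i}=h(t_1)\cdots h(t_i)$.

\begin{Definition}
Let $e(t,\tau)\ge0$ be bounded, measurable, and zero unless $0<\tau<t<T$. We call $e$ \emph{thin} if
\[
\varepsilon_\delta(\sigma):=\frac1{\delta^2}\iint_{\sigma<\tau<t<\sigma+\delta}e(t,\tau)\,d\tau\,dt
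\]
tends to zero for a.e.\ $\sigma\in(0,T)$ along some fixed sequence $\delta\to0^+$.
\end{Definition}

A function which is affine in each variable and has an interior minimum is constant. The next lemma is a continuous version of this fact.

\begin{Lemma}\label{vanish}
Let $e$ be thin, and let $H_i\in L^\infty(\mathcal T_i)$, $i\ge1$, satisfy
\begin{equation}\label{Hb}
|H_i|\le\tilde C^i,\qquad |H_i(t_1,\dots,t_i)|\le\tilde C^i\,e(t_{\alpha+1},t_\alpha)\quad(1\le\alpha<i).
\end{equation}
Suppose that $\sum_{i\ge1}\int_{\mathcal T_i}H_ih^{\otimes i}\ge0$ whenever $\|h\|_{L^\infty(0,T)}\le\frac12$. Then $H_i=0$ for all $i$.
\end{Lemma}

\begin{proof}
The series converges because $|\mathcal T_i|=T^i/i!$. Suppose that $i$ is the least index with $H_i\ne0$. Replacing $h$ by $\epsilon h$, dividing by $\epsilon^i$ and letting $\epsilon\to0^+$, we get $\int H_ih^{\otimes i}\ge0$ for every bounded $h$.

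Choose a Lebesgue point $(\sigma_1,\dots,\sigma_i)\in\mathcal T_i$ of $H_i$ at which $H_i\neq0$, such that $\varepsilon_\delta(\sigma_\alpha)\to0$ for every $\alpha$ along the given sequence. For small $\delta$, the intervals $I_\alpha=(\sigma_\alpha,\sigma_\alpha+\delta)$ are disjoint. Take
\[
h=\delta^{-1}(\pm1_{I_1}+1_{I_2}+\dots+1_{I_i}).
\]
The contribution of $I_1\times\dots\times I_i$ to $\int H_ih^{\otimes i}$ tends to $\pm H_i(\sigma_1,\dots,\sigma_i)$. At every other point of $\mathcal T_i$ where $h^{\otimes i}\ne0$, two consecutive variables lie in the same interval. By \eqref{Hb}, these points contribute at most $\tilde C^i\,i^{i-1}\sum_\alpha\varepsilon_\delta(\sigma_\alpha)$ in absolute value, which tends to zero. So $\pm H_i(\sigma_1,\dots,\sigma_i)\ge0$ for both signs, a contradiction.
\end{proof}

\section{Mild Solutions and Estimates}

Let $\bar\phi$ be a constant upper bound for $\phi_m$. For $\beta\in\U$ define
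\[
[K(t,\tau)v](x)=(r\beta)(t,x,\tau)\int_\Omega E(t,x,\tau,y)v(y)\,dy,\qquad (\mathcal K_\beta b)(t)=\int_0^tK(t,\tau)b(\tau)\,d\tau .
\]
By \eqref{heat}, $K(t,\tau)$ has norm at most $\bar\phi$ on both $L^1(\Omega)$ and $L^\infty(\Omega)$. Let $\mathcal K_\beta^*$ be the transpose of $\mathcal K_\beta$. We define the adjoint state $\varphi^\beta(t,x)$ and the function $\lambda^\beta(s,t,x)$ by
\[
\varphi^\beta=\ell+\mathcal K_\beta^*\varphi^\beta,\qquad \lambda^\beta=r\,p^\beta\varphi^\beta .
\]
Thus $\varphi^\beta=\Phi(0,\cdot,\cdot)$, where $\Phi$ is the mild solution of
\[
-\partial_t\Phi-\gamma\partial_s\Phi=k\Delta\Phi-\mu\Phi+r\beta\,\Phi(0,t,x)+1
\]
with Neumann conditions and with value zero at the end of each characteristic. The adjoint state of \cite{KA} is a constant multiple of $\Phi$.

\begin{Lemma}\label{state}
For $\beta\in\U$, the functions $b^\beta,p^\beta,\varphi^\beta$ exist and are unique. They are nonnegative, nondecreasing in $\beta$, and bounded by $\tilde C$. For $\beta,\beta'\in\U$,
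\begin{gather}
P(\beta')-P(\beta)=\int_{\Omega_{Ts}}r(\beta'-\beta)\,p^{\beta'}\varphi^\beta\,d\omega,\label{incr}\\
\|p^{\beta'}-p^\beta\|_\infty\le\tilde C\esssup_{(t,x)}\int_0^{s_f}|\beta'-\beta|\,ds,\qquad
\|\varphi^{\beta'}-\varphi^\beta\|_\infty\le\tilde C\|\beta'-\beta\|_\infty.\label{lip}
\end{gather}
The constant depends on $r,\phi_l,\phi_m$ only through $\bar\phi$.
\end{Lemma}

\begin{proof}
The $i$th powers of $\mathcal K_\beta$ and $\mathcal K^*_\beta$ have norm at most $(\bar\phi T)^i/i!$ on $L^1(\Omega_T)$ and on $L^\infty(\Omega_T)$. So $b^\beta$ and $\varphi^\beta$ are given by convergent Neumann series, whose terms are nonnegative and nondecreasing in $\beta$. Subtracting the equations gives
\[
(1-\mathcal K_\beta)(b^{\beta'}-b^\beta)=\int_0^{s_f}r(\beta'-\beta)p^{\beta'}ds,\qquad
(1-\mathcal K^*_\beta)(\varphi^{\beta'}-\varphi^\beta)=(\mathcal K^*_{\beta'}-\mathcal K^*_\beta)\varphi^{\beta'} .
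\]
These identities imply \eqref{lip}. Integrating the first against $\varphi^\beta$ gives \eqref{incr}.
\end{proof}

In the rest of this section, $g$ is Lipschitz in $v$, uniformly in $\omega$. Subtracting $g(\omega,\phi_l(\omega))$ changes $J_g$ by a constant, so we assume that $g(\omega,\phi_l(\omega))=0$. Then $G_\beta:=j\,g(\cdot,\beta)$ satisfies $|G_\beta|\le\tilde C\phi_m$.

A \emph{weight} is a measurable function $w:\R\to[\frac12,\frac32]$ equal to $1$ outside $(0,T)$. Given $\beta\in\U$ and a weight $w$, define $b_w$ and $\Psi(\beta;w)$ by
\begin{gather}
b_w(t,x)=\int_\R w(\tau)\,r\beta\,(q+Eb_w)\,d\tau,\label{weighted}\\
\Psi(\beta;w)=\int w(t)\,\ell\,b_w\,dx\,dt+\int w(t)w(\tau)\,G_\beta\,dt\,dx\,d\tau.\notag
\end{gather}
Note that $\Psi(\beta;1)=J_g(\beta)-P(0)$. We first show that an oscillating weight can be imitated by an admissible control.

\begin{Lemma}\label{change}
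Let $\beta_n\in\U$, and let $w_n\wto1$ be weights. Then there are $\hat\beta_n\in\U$ such that
\[
\hat\beta_n-w_n(t)w_n(\tau)\beta_n\wto0,\qquad \Psi(\hat\beta_n;1)-\Psi(\beta_n;w_n)\to0 .
\]
\end{Lemma}

\begin{proof}
We use the notation of Lemma \ref{comp}. Put $\psi=\phi_m-\phi_l$ and write $\beta_n=\phi_l+u_n\psi$, with $u_n:\R\times\Omega\times\R\to[0,1]$. Define
\[
\hat\beta_n(t,x,\tau)=\phi_l(t,x,\tau)+u_n(\theta_n^{-1}(t),x,\theta_n^{-1}(\tau))\,\psi(t,x,\tau).
\]
This control belongs to $\U$. If $F$ is an integrable function of $(t,x,\tau)$ or of $(t,x,\tau,y)$, then Lemma \ref{comp} gives
\begin{equation}\label{star}
(F\hat\beta_n)^{(n)}-F\beta_n=(F\phi_l)^{(n)}-F\phi_l+u_n\big[(F\psi)^{(n)}-F\psi\big]\to0\quad\text{in }L^1 .
\end{equation}
Since $\int F\hat\beta_n=\int w_n(t)w_n(\tau)(F\hat\beta_n)^{(n)}$, the first assertion follows.

The functions $\tilde b_n=(b^{\hat\beta_n})^{(n)}$ are uniformly bounded. Changing variables in \eqref{renewal}, we find
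\[
\tilde b_n(t,x)=\int_\R w_n(\tau)\Big[(rq\hat\beta_n)^{(n)}+\int_\Omega(rE\hat\beta_n)^{(n)}\,\tilde b_n(\tau,y)\,dy\Big]d\tau ,
\]
where $rE\hat\beta_n$ is the pointwise product. Apply \eqref{star} with $F=rq$ and with $F=rE$. It shows that $\tilde b_n$ solves \eqref{weighted} for the pair $(\beta_n,w_n)$, up to an error which tends to zero in $L^1(\R\times\Omega)$. The solution operator of this Volterra equation has $L^1$ norm at most $e^{3\bar\phi T/2}$. Hence $\tilde b_n-b_{w_n}\to0$ in $L^1$.

Finally, put $G(\cdot,u)=j\,g(\cdot,\phi_l+u\psi)$ for $u\in[0,1]$. Then
\[
\Psi(\hat\beta_n;1)=\int w_n(t)\,\ell^{(n)}\tilde b_n+\int w_n(t)w_n(\tau)\,G^{(n)}(\cdot,u_n).
\]
We have $\ell^{(n)}\to\ell$ in $L^1$. The functions $G^{(n)}$ are uniformly Lipschitz in $u$ and are supported in a fixed bounded set. Applying Lemma \ref{comp} on finite grids of values of $u$, we obtain $\sup_u|G^{(n)}-G|\to0$ in $L^1$. This proves the second assertion.
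\end{proof}

Next we expand $\Psi$ in the weight. For $0<\tau<t<T$ put
\begin{equation}\label{e}
e(t,\tau)=(t-\tau)+\int_\Omega\phi_m(s(t,\tau),t,x)\,dx ,
\end{equation}
where the integral is zero if $(t,\tau)\notin D$.

\begin{Lemma}\label{expand}
For every $\beta\in\U$ there are kernels $H_i^\beta$ satisfying \eqref{Hb}, with $\tilde C$ independent of $\beta$, such that
\[
\Psi(\beta;1+h)-\Psi(\beta;1)=\sum_{i\ge1}\int_{\mathcal T_i}H^\beta_i\,h^{\otimes i}
\]
for every weight $1+h$. If {\rm(N)} holds, then $e$ is thin.
\end{Lemma}

\begin{proof}
Let $R(t,\tau)$ be the operator-valued kernel of $\sum_{i\ge1}\mathcal K_\beta^i$, so that
\[
R(t,\tau)=K(t,\tau)+\int_\tau^tR(t,\sigma)K(\sigma,\tau)\,d\sigma .
\]
Put $z(t,\tau)=(r\beta Q^\beta)(t,\cdot,\tau)$ and $Z(t,\tau)=z(t,\tau)+\int_\tau^tR(t,\sigma)z(\sigma,\tau)\,d\sigma$. The operators $R(t,\tau)$ are uniformly bounded on $L^1(\Omega)$ and on $L^\infty(\Omega)$, and $Z$ is uniformly bounded. Since $r\beta\le\phi_m$, we also have
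\begin{equation}\label{RZ}
\|R(t,\tau)\|_{L^\infty\to L^1}+\|Z(t,\tau)\|_{L^1}\le\tilde Ce(t,\tau).
\end{equation}
The difference $\xi=b_{1+h}-b^\beta$ solves $(1-\mathcal K_\beta)\xi=\int_0^th(\tau)z(t,\tau)\,d\tau+\mathcal K_\beta(h\xi)$. Therefore
\[
\xi(t)=\int_0^th(\tau)\big[Z(t,\tau)+R(t,\tau)\xi(\tau)\big]d\tau .
\]
Define $B_1=b^\beta(t_1)$, $B_2=Z(t_2,t_1)$, and $B_{i+1}=R(t_{i+1},t_i)B_i$ for $i\ge2$. Iteration gives
\[
\xi(t)=\sum_{i\ge1}\int_{0<t_1<\dots<t_i<t}B_{i+1}(t_1,\dots,t_i,t)\,h^{\otimes i}.
\]
Let $\langle\cdot,\cdot\rangle$ denote the integral of a product over $\Omega$. The required expansion then holds with
\[
H_i^\beta=\langle\ell(t_i),B_i\rangle+\int_{t_i}^T\langle\ell(t),B_{i+1}(t_1,\dots,t_i,t)\rangle\,dt+S_i ,
\]
where $S_i=0$ for $i\ge3$ and
\[
S_1=\int_\R\int_\Omega\big[G_\beta(t_1,x,\sigma)+G_\beta(\sigma,x,t_1)\big]dx\,d\sigma,\qquad S_2=\int_\Omega G_\beta(t_2,x,t_1)\,dx .
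\]
The first bound in \eqref{Hb} is immediate. For the second, apply \eqref{RZ} to the factor with arguments $(t_{\alpha+1},t_\alpha)$. Estimate the earlier factors in $L^\infty(\Omega)$ and the later ones in $L^1(\Omega)$. For $S_2$, use $|G_\beta|\le\tilde C\phi_m$.

If $\tau>0$ and $t-\tau<\delta$, then $s(t,\tau)\le\|\gamma\|_\infty\delta$. By Fubini's theorem and the lower bound for $j$,
\[
\int_0^T\varepsilon_\delta(\sigma)\,d\sigma\le T\delta+\frac{\tilde C}\delta\int_0^{\|\gamma\|_\infty\delta}\int_{\Omega_T}\phi_m\,dx\,dt\,ds .
\]
Under (N), the right side tends to zero along a sequence. Along a subsequence, $\varepsilon_\delta\to0$ a.e.
\end{proof}

\section{Optimal Control Problem}

We begin with a necessary condition of Pontryagin type, which does not require (N).

\begin{Lemma}\label{pmp}
If $\beta$ minimizes $J_g$ on $\U$, then for a.e.\ $\omega$ the value $\beta(\omega)$ minimizes $v\mapsto g(\omega,v)+\lambda^\beta(\omega)v$ on $[\phi_l(\omega),\phi_m(\omega)]$.
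\end{Lemma}

\begin{proof}
Otherwise there are $v\in\U$, $\epsilon>0$ and a set $A$ of positive measure on which $g(\cdot,v)+\lambda^\beta v\le g(\cdot,\beta)+\lambda^\beta\beta-\epsilon$. Given $\delta>0$, choose a subset $A'\subset A$ of positive measure on which $s$ ranges over an interval of length at most $\delta$. Put $\beta'=v$ on $A'$ and $\beta'=\beta$ elsewhere. By \eqref{incr} and \eqref{lip},
\[
J_g(\beta')-J_g(\beta)\le(-\epsilon+\tilde C\delta)|A'|,
\]
which is negative for small $\delta$.
\end{proof}

\subsection{Existence of an Optimal Control}

\begin{Proposition}\label{convex}
Suppose that {\rm(N)} holds and that $g$ is convex and uniformly Lipschitz in $v$. Then $J_g$ attains its minimum on $\U$.
\end{Proposition}

\begin{proof}
Normalize $g$ as in Section 4, and put $\Psi_0=\inf_{\U}\Psi(\cdot\,;1)$. The set $\U$ is weak-$*$ compact and metrizable. Let $\mathcal M$ be the set of weak-$*$ limits of minimizing sequences. It is the intersection of the weak-$*$ closures of the sets $\{\Psi(\cdot\,;1)\le\Psi_0+1/n\}$, so it is nonempty and compact.

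Enumerate as $\mathcal R_1,\mathcal R_2,\dots$ all sets $I'\times U\times I''$, where $I',I''\subset(0,T)$ are disjoint intervals with rational endpoints and $U$ is the intersection of $\Omega$ with a rational box. The formula
\[
\mathcal N(F)=\sum_{i\ge1}2^{-i}\Big(\int_{\mathcal R_i}F\,dt\,dx\,d\tau\Big)^2
\]
defines a nonnegative quadratic form which is weak-$*$ continuous on bounded sets. Let $\bar\beta$ maximize $\mathcal N$ on $\mathcal M$, and let $\beta_n\wto\bar\beta$ be a minimizing sequence. We claim that
\begin{equation}\label{claim}
v_n(\tau)\beta_n\wto0\qquad\text{whenever }v_n\wto0\text{ in }L^\infty(0,T),
\end{equation}
where $v_n$ is extended by zero. Steps 1 and 2 prove the claim.

\emph{Step 1: reweighting preserves minimizing sequences.} We may assume that $|v_n|\le1$. From any subsequence, extract a further one along which
\[
v_n(t)\beta_n\wto F_1,\quad v_n(\tau)\beta_n\wto F_2,\quad v_n(t)v_n(\tau)\beta_n\wto F_3,\quad H_i^{\beta_n}v_n^{\otimes i}\wto H_i\ \ (i\ge1).
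\]
It suffices to show that $F_2=0$. We have $|F_3|\le\phi_m$, and the kernels $H_i$ satisfy \eqref{Hb}. Let $|h|\le\frac12$ and $w_n=1+hv_n$. By Lemma \ref{expand},
\[
\Psi(\beta_n;w_n)\to\Psi_0+\sum_{i\ge1}\int_{\mathcal T_i}H_ih^{\otimes i}.
\]
Since $w_n\wto1$, Lemma \ref{change} shows that this limit is at least $\Psi_0$. This holds for every such $h$, so Lemma \ref{vanish} gives $H_i=0$ for all $i$. Consequently the controls $\hat\beta_n$ of Lemma \ref{change} form a minimizing sequence. Taking its weak-$*$ limit, we obtain
\begin{equation}\label{inM}
\bar\beta+h(t)F_1+h(\tau)F_2+h(t)h(\tau)F_3\in\mathcal M\qquad\text{whenever }|h|\le\tfrac12 .
\end{equation}

\emph{Step 2: use of the maximality of $\bar\beta$.} Let $I=(\sigma,\sigma+\delta)\subset(0,T)$ and
\[
F'=\tfrac12\big(1_I(t)F_1+1_I(\tau)F_2\big),\qquad F''=\tfrac14\,1_I(t)1_I(\tau)F_3 .
\]
By \eqref{inM} with $h=\pm\frac121_I$, both functions $\bar\beta+F''\pm F'$ lie in $\mathcal M$. The parallelogram identity gives $\mathcal N(\bar\beta+F'')+\mathcal N(F')\le\mathcal N(\bar\beta)$. Hence, by \eqref{e},
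\[
\mathcal N(F')\le\tilde C\|F''\|_{L^1}\le\tilde C\delta^2\varepsilon_\delta(\sigma).
\]
As $e$ is thin, $\delta^{-1}\int_{\mathcal R_i}F'\to0$ along a sequence, for a.e.\ $\sigma$ and every $i$. Let $\mathcal R_i=I'\times U\times I''$, and let $\sigma$ be interior to $I''$. For small $\delta$ the term containing $F_1$ vanishes on $\mathcal R_i$, because $I'\cap I''=\emptyset$. Lebesgue's differentiation theorem now gives
\[
\int_{I'\times U}F_2(t,x,\sigma)\,dx\,dt=0\qquad\text{for a.e.\ }\sigma\in I''.
\]
Since $I',U,I''$ are arbitrary, $F_2=0$. This proves \eqref{claim}.

\emph{Step 3: passage to the limit.} By \eqref{incr} and \eqref{renewal},
\[
P(\beta_n)-P(\bar\beta)=\int r\varphi^{\bar\beta}q\,(\beta_n-\bar\beta)\,dt\,dx\,d\tau+\int_{\Omega_T}\Xi_n\,b^{\beta_n}\,dy\,d\tau,
\]
where
\[
\Xi_n(\tau,y)=\int_{\Omega_T}F_y\,(\beta_n-\bar\beta)\,dx\,dt,\qquad F_y(t,x,\tau)=r\varphi^{\bar\beta}E(t,x,\tau,y).
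\]
The first term tends to zero. By \eqref{heat}, $\int_{\Omega_T}F_y\,dx\,dt\le\tilde C$, so the functions $\Xi_n$ are uniformly bounded. For fixed $y$, the sequence $v_n=\Xi_n(\cdot,y)$ satisfies $v_n\wto0$. Therefore \eqref{claim} yields
\[
\int_0^T\Xi_n(\tau,y)^2d\tau=\int F_y\,v_n(\tau)\beta_n-\int F_y\,v_n(\tau)\bar\beta\to0 .
\]
By dominated convergence, $\Xi_n\to0$ in $L^2(\Omega_T)$. Thus $P(\beta_n)\to P(\bar\beta)$. The functional $\beta\mapsto\int g(\cdot,\beta)\,d\omega$ is convex and continuous in $L^2$, hence weakly lower semicontinuous. It follows that $\bar\beta$ is optimal.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Suppose that {\rm(A1)--(A3)} and {\rm(N)} hold. Then $J_g$ attains its minimum on $\U$. In particular, $J_\rho$ has a minimizer for every $\rho>0$.
\end{Theorem}

\begin{proof}
Fix $L>\sup_{\beta\in\U}\|\lambda^\beta\|_\infty$. Suppressing $\omega$, define
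\[
\mathcal H(\lambda)=\min_{\phi_l\le v\le\phi_m}\big(g(v)+\lambda v\big),\qquad \tilde g(v)=\max_{|\lambda|\le L}\big(\mathcal H(\lambda)-\lambda v\big).
\]
The function $\mathcal H$ is concave and Lipschitz. The function $\tilde g$ satisfies (A3), is convex and $L$-Lipschitz, and $\tilde g\le g$ on $[\phi_l,\phi_m]$. It follows that $\tilde g(v)+\lambda v$ has minimum $\mathcal H(\lambda)$ on this interval whenever $|\lambda|\le L$.

By Proposition \ref{convex}, $J_{\tilde g}$ has a minimizer $\bar\beta$. Put $\lambda=\lambda^{\bar\beta}$. Lemma \ref{pmp} gives $\tilde g(\bar\beta)+\lambda\bar\beta=\mathcal H(\lambda)$ a.e. Hence $\mathcal H(\lambda')\le\mathcal H(\lambda)+(\lambda'-\lambda)\bar\beta$ for $|\lambda'|\le L$, and so
\[
\beta_-:=\mathcal H'(\lambda+)\le\bar\beta\le\mathcal H'(\lambda-)=:\beta_+ .
\]
The functions $\beta_\pm$ are measurable, being limits of difference quotients. At a point $\lambda'$ where $\mathcal H$ is differentiable, the minimizer of $g(v)+\lambda'v$ is $\mathcal H'(\lambda')$. Letting $\lambda'$ tend to $\lambda$ from either side and using lower semicontinuity, we find that $\beta_\pm\in\U$ and $g(\beta_\pm)+\lambda\beta_\pm=\mathcal H(\lambda)$.

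For a.e.\ $(t,x)$, the function
\[
\sigma\mapsto\int_0^\sigma r\beta_+p^{\bar\beta}\,ds+\int_\sigma^{s_f}r\beta_-p^{\bar\beta}\,ds
\]
is continuous and nondecreasing on $[0,s_f]$, and it takes the value $b^{\bar\beta}(t,x)$. The least point $\sigma(t,x)$ at which it does so is measurable in $(t,x)$. Put $\beta_*=\beta_+$ for $s<\sigma(t,x)$ and $\beta_*=\beta_-$ otherwise. Then $b^{\bar\beta}$ solves \eqref{renewal} for the control $\beta_*$, so $p^{\beta_*}=p^{\bar\beta}$. Since $\varphi^{\bar\beta}$ does not depend on $s$, we also have $\int\lambda\beta_*\,d\omega=\int\lambda\bar\beta\,d\omega$. Therefore
\[
\int g(\beta_*)\,d\omega=\int\big(\mathcal H(\lambda)-\lambda\beta_*\big)d\omega=\int\tilde g(\bar\beta)\,d\omega .
\]
We conclude that $J_g(\beta_*)=\min J_{\tilde g}\le\inf J_g$.
\end{proof}

\subsection{Necessity of the Condition on Newborns}

If newborns are fertile, it can pay to alternate ever faster between small cohorts that reproduce and large cohorts that do not. The next theorem makes this precise.

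\begin{Theorem}\label{converse}
Assume {\rm(A1)} and {\rm(A2)}. Suppose that there are an open interval $I\subset(0,T)$, a ball $O\subset\Omega$ and constants $c_0>0$, $\delta_0\in(0,s_f)$ such that
\[
\phi_l=0\ \text{ on }(0,\delta_0)\times I\times\Omega,\qquad r\phi_m\ge c_0\ \text{ on }(0,\delta_0)\times I\times O,\qquad C\ge c_0\ \text{ on }I\times O .
\]
Then there is a cost $g$ satisfying {\rm(A3)}, which is convex, nonincreasing and uniformly Lipschitz in $v$, such that $J_g$ has no minimizer in $\U$.
\end{Theorem}

\begin{proof}
\emph{Step 1: a family of controls.} Shrink $I$ so that $\overline I\subset(0,T)$ and $\|\gamma\|_\infty|I|<\delta_0$. Choose subintervals $I_0,I_1,I_2$ of $I$, in increasing order and with disjoint closures. Let $O'$ be a smaller ball concentric with $O$. In the variables $(t,x,\tau)$ put
\[
A_0=I_1\times O\times I_0,\qquad A_1=(I_1\times O'\times I_1)\cap\{\tau<t\},\qquad A_2=I_2\times O\times I_1,
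\]
and let $A$ be their union. Write $Q_0=Q^{\phi_l}$ and $\varphi_0=\varphi^{\phi_l}$.

By \eqref{heat} and the properties of $\Gamma$, the kernel $E$ has a positive lower bound when $\tau<t$ lie in different intervals $I_\alpha$, and $\int_OE\,dy$ has a positive lower bound on $A$. Since $Q_0\ge EC$ and $\varphi_0\ge\ell$, there is $c_1\in(0,1]$ with $Q_0\ge c_1$ on $A$ and $\varphi_0\ge c_1$ on $I\times\Omega$.

Fix $\kappa\in(0,c_0]$. A number $\epsilon\in(0,\kappa]$ will be chosen later. Let $a=\kappa$ on $A_0\cup A_2$ and $a=\epsilon$ on $A_1$. We consider the admissible controls
\begin{equation}\label{family}
r\beta=au\ \text{ on }A,\qquad\beta=\phi_l\ \text{ off }A,
\end{equation}
where $u:A\to[0,1]$ is extended by zero. For $\tau\in I_1$ and $y\in\Omega$ define
\[
X(\tau,y)=\kappa\int_{I_0}(uQ_0)(\tau,y,\sigma)\,d\sigma,\qquad
Y(\tau,y)=\kappa\int_{I_2\times O}\varphi_0(t,x)u(t,x,\tau)E(t,x,\tau,y)\,dx\,dt .
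\]
Let $\bar X,\bar Y$ be these functions for $u=1_A$. Put $z(\tau)=\|X(\tau)\|_{L^1}/\|\bar X(\tau)\|_{L^1}$, and let $z'(\tau)$ be the mean of $u(\cdot,\cdot,\tau)$ over $I_2\times O$. There is $c_2\in(0,1]$, depending on $\kappa$ but not on $\epsilon$ or $u$, such that
\begin{equation}\label{low}
Y\ge c_2z',\qquad\bar Y-Y\ge c_2(1-z'),\qquad\|\bar X(\tau)\|_{L^1}\ge c_2,\qquad E\bar X\ge c_2\ \text{ on }A_1 .
\end{equation}

The function $\xi=b^\beta-b^{\phi_l}\ge0$ vanishes before $I_1$. Also $\phi_l=0$ whenever $t,\tau\in I$. Hence, for $t\in I_1$,
\begin{equation}\label{xi}
\xi=X+\epsilon\int_{I_1}u\,(Q_0+E\xi)\,d\tau\ge X .
\end{equation}
Splitting \eqref{incr} over $A_0,A_1,A_2$ and using \eqref{xi}, we get
\begin{equation}\label{Pdiff}
P(\beta)-P(\phi_l)=\int_{I_1\times\Omega}(\varphi_0+Y)X+\kappa\int_{A_2}u\varphi_0Q_0+\epsilon\int_{A_1}u\,(\varphi_0+Y)(Q_0+E\xi).
\end{equation}
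In the last integral, $\varphi_0$ and $Y$ are evaluated at $(t,x)$.

\emph{Step 2: the cost.} Put $W(t)=c_1c_2e^{-|t|}$ and
\[
\vartheta(t)=|O'|\Big(\int_{I_1\cap\{\tau<t\}}W(t-\tau)\,d\tau-\frac12\int_{I_1}W(t-\tau)\,d\tau\Big).
\]
Define a function $\pi$ on $A$ by
\[
j\pi=\begin{cases}
Q_0\big(\varphi_0+\frac12\bar Y(t,x)-\epsilon\vartheta(t)/\|\bar X(t)\|_{L^1}\big)&\text{on }A_0,\\
\varphi_0Q_0+W(t-\tau)&\text{on }A_1,\\
\varphi_0\big(Q_0+\frac12E\bar X\big)&\text{on }A_2 .
\end{cases}
\]
We require $\epsilon\|\vartheta\|_\infty\le c_1c_2/2$. Then $0<\pi_0\le\pi\le\pi_1$, with constants independent of $\kappa$ and $\epsilon$. Set $g(\cdot,v)=-\pi\min(rv,a)$ on $A$ and $g=0$ off $A$. This cost has the stated properties.

Every control can be lowered to one of the form \eqref{family} without changing $g(\cdot,\beta)$, and this does not increase $P$. So it suffices to show that $J_g$ has no minimizer among the controls \eqref{family}. By \eqref{Pdiff}, on these controls $J_g$ equals a constant plus
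\[
\mathcal J(u)=\frac12\int_{I_1\times\Omega}\big[XY+(\bar X-X)(\bar Y-Y)\big]+\epsilon\int_{I_1}\vartheta z+\epsilon\int_{A_1}u\,\Theta,
\]
where $\Theta=(\varphi_0+Y)(Q_0+E\xi)-\varphi_0Q_0-W(t-\tau)$.

\emph{Step 3: a lower bound.} Let $\chi$ be the indicator function of $\{z\ge z'\}\subset I_1$, and put
\[
\zeta=|z-\chi|+|z'-(1-\chi)|=1-|z-z'| .
\]
We have $zz'+(1-z)(1-z')=\frac12[1-(z-z')^2+(z+z'-1)^2]\ge\frac12\zeta$. By \eqref{low}, the first term of $\mathcal J$ is therefore at least $\frac14c_2^2\int\zeta$. Next, \eqref{low} and \eqref{xi} give
\[
u\,\Theta\ge-\big(W(t-\tau)-c_1c_2z'(t)-c_1EX\big)_+\qquad\text{on }A_1 .
\]
On the right, replace $z'$ by $1-\chi$ and $X$ by $\chi\bar X$. This changes the integral over $A_1$ by at most $\tilde C\int\zeta$, because $E$ is a contraction on $L^1(\Omega)$ and $\|X-\chi\bar X\|_{L^1(\Omega)}=|z-\chi|\,\|\bar X\|_{L^1(\Omega)}$. After the replacement, the positive part equals $W(t-\tau)\chi(t)(1-\chi(\tau))$, by \eqref{low} and $W\le c_1c_2$. Replacing also $z$ by $\chi$ in the second term of $\mathcal J$, we obtain
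\[
\mathcal J(u)\ge\big(\tfrac14c_2^2-\tilde C\epsilon\big)\int_{I_1}\zeta+\epsilon\,\mathcal Q(\chi),
\]
where $\tilde C$ is independent of $\epsilon$ and $u$, and
\[
\mathcal Q(\chi)=\int_{I_1}\vartheta\chi-|O'|\iint_{I_1^2\cap\{\tau<t\}}W(t-\tau)\chi(t)(1-\chi(\tau))\,d\tau\,dt .
\]
Fix $\epsilon$ so small that $\tilde C\epsilon\le c_2^2/4$. Then $\mathcal J(u)\ge\epsilon\mathcal Q(\chi)$.

\emph{Step 4: the infimum is not attained.} Given any indicator function $\chi$ on $I_1$, take
\begin{equation}\label{bb}
u=\chi(t)\text{ on }A_0,\qquad u=\chi(t)(1-\chi(\tau))\text{ on }A_1,\qquad u=1-\chi(\tau)\text{ on }A_2 .
\end{equation}
Then $X=\chi\bar X$ and $Y=(1-\chi)\bar Y$, and $\xi(\tau,\cdot)=0$ when $\chi(\tau)=0$. So $\Theta=-W$ on the part of $A_1$ where $u=1$, and $\mathcal J(u)=\epsilon\mathcal Q(\chi)$. By the choice of $\vartheta$,
\[
\mathcal Q(\chi)=\text{constant}+\frac{|O'|}2\iint_{I_1^2}W(t-\tau)\big(\chi(t)-\tfrac12\big)\big(\chi(\tau)-\tfrac12\big)\,d\tau\,dt .
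\]
The Fourier transform of $W$ is positive, so the last integral is strictly positive for every indicator function. It tends to zero along indicator functions $\chi_n\wto\frac12$, since the kernel defines a compact operator on $L^2(I_1)$. Together with Step 3, this shows that the infimum of $\mathcal J$ is approached by the controls \eqref{bb} and is not attained.
\end{proof}

\begin{Corollary}\label{iff}
Assume {\rm(A1)} and {\rm(A2)}. Let $\phi_m$ be continuous on $\overline\Omega_{Ts}$, let $\phi_l=0$ for all sizes below some $\delta_0>0$, and let $r$ and $C$ be bounded away from zero. Then $J_g$ has a minimizer for every $g$ satisfying {\rm(A3)} if and only if $\phi_m(0,\cdot,\cdot)\equiv0$.
\end{Corollary}

\begin{proof}
If $\phi_m(0,\cdot,\cdot)\equiv0$, apply Theorem \ref{main}. Otherwise, continuity gives the hypotheses of Theorem \ref{converse}.
\end{proof}

\subsection{The Quadratic Cost}

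Assume that $S=\{\phi_l<\phi_m\}$ has positive measure, since otherwise $\U$ is a single point. Define
\[
\rho_*=\essinf_S\frac{2\lambda^{\phi_l}}{\phi_l+\phi_m},\qquad\rho^*=\esssup_S\frac{2\lambda^{\phi_m}}{\phi_l+\phi_m}.
\]
By Lemma \ref{state}, $0\le\rho_*\le\rho^*\le\infty$. The number $\rho^*$ is finite if $\phi_m$ is bounded away from zero on $S$.

\begin{Theorem}\label{quad}
Assume {\rm(A1)} and {\rm(A2)}, and let $\rho>0$.
\begin{itemize}
\item[\rm(i)] Every minimizer $\beta$ of $J_\rho$ satisfies $\beta\in\{\phi_l,\phi_m\}$ a.e. Moreover, $\beta=\phi_m$ where $\lambda^\beta<\frac\rho2(\phi_l+\phi_m)$, and $\beta=\phi_l$ where $\lambda^\beta>\frac\rho2(\phi_l+\phi_m)$.
\item[\rm(ii)] The control $\phi_m$ is optimal if and only if $\rho\ge\rho^*$. It is the only optimal control if $\rho>\rho^*$.
\item[\rm(iii)] The control $\phi_l$ is optimal if and only if $\rho\le\rho_*$. It is the only optimal control if $\rho<\rho_*$.
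\end{itemize}
\end{Theorem}

\begin{proof}
The function $v\mapsto\lambda^\beta v-\frac\rho2v^2$ is strictly concave, so it is minimized only at endpoints. Comparing the two endpoints in Lemma \ref{pmp} gives (i). The ``only if'' parts of (ii) and (iii) follow from (i). For any $\beta\in\U$, formula \eqref{incr} and the inequalities $p^{\phi_l}\le p^\beta\le p^{\phi_m}$ give
\begin{align*}
J_\rho(\beta)-J_\rho(\phi_m)&\ge\int(\phi_m-\beta)\Big[\frac\rho2(\phi_l+\phi_m)-\lambda^{\phi_m}\Big]d\omega,\\
J_\rho(\beta)-J_\rho(\phi_l)&\ge\int(\beta-\phi_l)\Big[\lambda^{\phi_l}-\frac\rho2(\phi_l+\phi_m)\Big]d\omega .
\end{align*}
These imply the remaining assertions.
\end{proof}

Our last theorem shows that, even for $J_\rho$, condition (N) cannot be replaced by smallness of $\phi_m$. It also shows that the range of uniqueness cannot be enlarged in general.

\begin{Theorem}\label{examples}
Let $\eta>0$ and $\phi_l=0$.
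\begin{itemize}
\item[\rm(i)] Let $\gamma,\mu,f,C,p_0$ be as in {\rm(A1)} and {\rm(A2)}, with $C\ge c_0>0$. There are $r$ and $\phi_m\le\eta$ as in {\rm(A2)}, and $\rho\ge1/\eta$, for which $J_\rho$ has no minimizer.
\item[\rm(ii)] Let $s_f=5$, $T=10$, $\gamma=C=p_0=1$, $\mu=f=0$ and $r=\frac15$. There is $\phi_m\le\eta$ satisfying {\rm(N)} such that $[\rho_*,\rho^*]=[\frac2\eta,\frac2\eta+\frac25]$, and $J_\rho$ has uncountably many minimizers for every $\rho$ in this interval.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Carry out the construction of Theorem \ref{converse}, starting from $r=\frac12$ and $\phi_m=2c_0$. The state depends on $r$ and $\beta$ only through $r\beta$. We may therefore keep $a$ and $\pi$, and define new data by
\[
\rho=\frac{\pi_0}\kappa,\qquad\phi_m=\sqrt{\frac{2\pi a}\rho},\quad r=\frac a{\phi_m}\quad\text{on }A,\qquad\phi_m=0,\quad r=\frac12\quad\text{off }A .
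\]
Then $0<r\le2^{-1/2}$ and $\phi_m\le\kappa\sqrt{2\pi_1/\pi_0}$, and $\U$ is exactly the family \eqref{family}. On $A$ we have $\frac\rho2\beta^2\le\frac\rho2\phi_m\beta=\pi r\beta$. Hence $J_\rho\ge J_g$, with equality for the controls \eqref{bb}. The two functionals thus have the same infimum, and $J_\rho$ does not attain it. It remains to take $\kappa$ small.

(ii) Here $s=t-\tau$, $j=p^0=1$ and $E=\Gamma_{t-\tau}$, and $\ell=5$ up to time $5$. Let $\phi_m=\eta$ when $(t,\tau)$ belongs to $(2,3)\times(0,1)$ or to $(4,5)\times(2,3)$, and let $\phi_m=0$ otherwise. Then $\phi_m=0$ for $s<1$, so (N) holds.

For $\beta=\phi_m$, the pair $(p^\beta,\varphi^\beta)$ equals $(1,5+\eta)$ on the first rectangle and $(1+\frac\eta5,5)$ on the second. Thus $\lambda^{\phi_m}=1+\frac\eta5$ on $S$, while $\lambda^{0}=1$ there. This gives the stated values of $\rho_*$ and $\rho^*$.

Write $\beta=\eta u$. For $\tau\in(2,3)$ put
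\[
z(\tau,y)=\int_0^1u(\tau,y,\sigma)\,d\sigma,\qquad z'(\tau,y)=\int_4^5\int_\Omega u(t,x,\tau)\Gamma_{t-\tau}(x,y)\,dx\,dt .
\]
Both functions take values in $[0,1]$. Let $\rho=\frac2\eta+\frac{2\alpha}5$ with $0\le\alpha\le1$. By \eqref{incr} and $u^2\le u$,
\[
J_\rho(\beta)-J_\rho(0)\ge\frac{\eta^2}5\int_2^3\int_\Omega\big[zz'-\alpha(z+z')\big]dy\,d\tau,
\]
with equality if $u$ takes only the values $0$ and $1$. The minimum of the integrand on $[0,1]^2$ is $-\alpha$, and it is attained at both $(1,0)$ and $(0,1)$. So every indicator function $\chi$ on $(2,3)$ gives a minimizer, namely $u=\chi(t)$ on the first rectangle and $u=1-\chi(\tau)$ on the second.
\end{proof}

\begin{Remark}\label{correct}
In both parts of Theorem \ref{examples}, Lemma \ref{state} shows that $M_1,\dots,M_4$ stay bounded as $\eta\to0$, for any fixed normalization $c$, while $\rho\to\infty$. Hence \eqref{small} holds for small $\eta$, and it implies neither existence nor uniqueness. The argument in \cite{KA} rests on a projection formula for the optimal control. Since the cost is concave, that formula selects the maximum of $\lambda v-\frac\rho2v^2$ instead of the minimum, and it must be replaced by Theorem \ref{quad}(i). For the cost $+\frac\rho2v^2$, also mentioned in \cite{KA}, monotonicity of $P$ shows that $\phi_l$ is the unique optimal control for every $\rho>0$.
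\end{Remark}

\begin{thebibliography}{99}

\bibitem{Webb} Webb, G. F. Population models structured by age, size, and spatial position. In {\em Structured Population Models in Biology and Epidemiology}, Lecture Notes in Math. 1936, 1--49. Springer, Berlin, (2008).

\bibitem{Kato} Kato, N. Abstract linear partial differential equations related to size-structured population models with diffusion. {\em J. Math. Anal. Appl.}, 436(2):890--910, (2016).

\bibitem{BI} Barbu, V., Iannelli, M. Optimal control of population dynamics. {\em J. Optim. Theory Appl.}, 102(1):1--14, (1999).

\bibitem{Anita} Ani\c{t}a, S. {\em Analysis and Control of Age-Dependent Population Dynamics}. Kluwer, Dordrecht, (2000).

\bibitem{HL} He, Z. R., Liu, Y. An optimal birth control problem for a dynamical population model with size-structure. {\em Nonlinear Anal. Real World Appl.}, 13(3):1369--1378, (2012).

\bibitem{LL} Liu, R., Liu, G. Optimal birth control problems for a nonlinear vermin population model with size-structure. {\em J. Math. Anal. Appl.}, 449(1):265--291, (2017).

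\bibitem{KA} Kumar, M., Abbas, S. Analysis of diffusive size-structured population model and optimal birth control. arXiv:2103.08399, (2021). Statements and numbering refer to the arXiv version.

\bibitem{AS} Azmi, B., Schlosser, N. Optimal control of general nonlocal epidemic models with age and space structure. arXiv:2503.01466, (2025).

\bibitem{YWL} Yu, J., Wang, L. S., Liang, Y. Bilinear control of age--space structured populations. arXiv:2607.01347, (2026).

\bibitem{Wang} Wang, L. S. Vital-rate feedback and threshold harvesting in size-structured populations. arXiv:2606.25288, (2026).

\bibitem{MS} Miller, J. K., Su, B. Optimal graphon control of collective dynamics. arXiv:2610.31975, (2026).

\bibitem{DM} Dubovitskii, A. Ya., Milyutin, A. A. Extremum problems in the presence of restrictions. {\em USSR Comput. Math. Math. Phys.}, 5(3):1--80, (1965).

\bibitem{MoS} Motzkin, T. S., Straus, E. G. Maxima for graphs and a new proof of a theorem of Tur\'an. {\em Canad. J. Math.}, 17:533--540, (1965).

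\bibitem{MNP} Mazari, I., Nadin, G., Privat, Y. Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate. arXiv:2105.10169, (2021).

\bibitem{Neu} Neustadt, L. W. The existence of optimal controls in the absence of convexity conditions. {\em J. Math. Anal. Appl.}, 7:110--117, (1963).

\bibitem{Ito} It\^o, S. {\em Diffusion Equations}. Transl. Math. Monogr. 114. American Mathematical Society, Providence, (1992).

\bibitem{RW} Rockafellar, R. T., Wets, R. J.-B. {\em Variational Analysis}. Springer, Berlin, (1998).

\end{thebibliography}
\end{document}
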